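# Spectral Signatures of the Popularity Adjusted Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Popularity Adjusted Block Model (PABM) is valued for the flexibility of its spectrum: with $K$ communities, its probability matrix can have rank as large as $K^2$. We ask how many of the eigenvalues can be positive and how many negative, and we give the exact answer for every $K$ and all community sizes. For communities of at least $K$ nodes, the attainable pairs fill the region between two staircases whose steps occur at the triangular numbers. For example, no negative eigenvalues allow $K$ positive ones, one or two allow $2K-1$, and three to five allow $3K-3$. We also determine which dimensions of the community subspaces are compatible with their independence and with a given signature. Finally, we find all pairs of eigenvalues of opposite signs in which one is bounded by a multiple of the other. This yields a lower confidence bound for $K$ that requires neither clustering nor a detectability condition.

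**AMS Subject Classification:** Primary: 15A18, 62H30. Secondary: 05C50, 05C80.

## 1 Introduction

Many methods of network analysis start from the eigenvalues and eigenvectors of the adjacency matrix, so it is useful to know which spectra a network model can produce. Let $A$ be the adjacency matrix of a random graph on $n$ nodes whose edges appear independently with probabilities $P_{i,j}$. In a block model, node $i$ has a community label $c_i\in\{1,\dots,K\}$.

The Stochastic Block Model (SBM) and the Degree Corrected Block Model (DCBM) [11] force $\operatorname{rank}(P)\le K$. The Popularity Adjusted Block Model of Sengupta and Chen [18] sets
$$P_{i,j}=V_{i,c_j}V_{j,c_i},\tag{1.1}$$
where $V$ is a nonnegative $n\times K$ matrix of popularities. Let $\Lambda^{(k,l)}$ be the part of column $l$ of $V$ that belongs to community $k$. Noroozi, Rimal and Pensky [15] observed that the blocks of $P$ are
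$$P^{(k,l)}=\Lambda^{(k,l)}[\Lambda^{(l,k)}]^T .\tag{1.2}$$
They concluded that the rank of $P$ may be as large as $K^2$, and they presented this spectral flexibility as the chief advantage of the model.

The rank does not record the signs of the eigenvalues. We say that $P$ has *signature* $(p,q)$ if it has $p$ positive and $q$ negative eigenvalues. Positive eigenvalues describe assortative patterns and negative ones describe disassortative patterns. The signature also fixes the geometry of the spectral embedding [16]. For the SBM, every pair with $p\ge1$ and $p+q\le K$ occurs. For the PABM, the representation of Koo, Tang and Trosset [12] gives
$$p\le \binom{K+1}{2},\qquad q\le\binom K2,\tag{1.3}$$
with equalities when the rank is $K^2$. Yuan et al. [19] describe the eigenvectors in this full rank case, and Dreveton et al. [3] study the use of more than $K$ eigenvectors for clustering. We know of no work on which pairs satisfying (1.3) actually occur. The present paper settles this question.

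First, we find all signatures of the PABM. About one third of the pairs in (1.3) are impossible when $K$ is large, because rank beyond $K$ requires eigenvalues of both signs. However, very few eigenvalues of the minority sign are needed. Rank $KD$ can be reached with only $\binom D2$ negative eigenvalues, however large $K$ is, and not with fewer.

Second, we refine this result in terms of the subspaces spanned by the columns of the individual communities. The clustering method of [15] relies on their independence, which is guaranteed there by assuming that each has dimension $K$. We characterize all combinations of dimensions and signature for which the subspaces can be independent.

Third, we turn the restrictions on the signature into inequalities between eigenvalues. These are stable under noise and can be applied to $A$.

The analogous question for matrices with a given zero pattern is the inverse inertia problem for graphs [1]. A link between inverse eigenvalue problems and mixed membership models is discussed in [10]. Our necessary conditions use the dimension count behind the bounds of Cvetković [2] and of Graham and Pollak [7]. The main step of the paper is a construction, based on Laurent polynomials, which shows that this count is exact. It borrows from interpolation theory [14] the device of restricting a kernel to vectors with vanishing moments.

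Section 2 states the results on the probability matrix. Section 3 applies them to the number of communities of an observed network. All proofs are collected in Section 4.

## 2 The spectrum of the probability matrix

### 2.1 Notation

We write $x_+=\max(x,0)$, and $\|\cdot\|_{op}$ is the spectral norm. For a symmetric matrix $M$, let $p(M)$ and $q(M)$ be the numbers of its positive and negative eigenvalues. The positive eigenvalues of $P$ are $\lambda_1\ge\lambda_2\ge\cdots$, and the absolute values of its negative eigenvalues are $\mu_1\ge\mu_2\ge\cdots$. Both sequences are continued by zeros. Community $k$ has $n_k$ nodes.

A matrix of the form (1.1) with $V\ge0$ is called a *PABM*. Multiplication by a positive constant does not change the signature, so the requirement $P_{i,j}\le1$ plays no role. If $V$ is an arbitrary real matrix, we call $P$ a *signed PABM*, and we allow empty communities. If every column of a matrix $R$ is supported on a single community, then $R^TPR$ is again a signed PABM, with popularity matrix $R^TV$. In particular, this holds for principal submatrices.

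### 2.2 The attainable signatures

**Theorem 1.** *Let $n_k\ge K$ for all $k$. A pair $(p,q)$ of nonnegative integers is the signature of a PABM with these communities if and only if $p+q\le K^2$ and, for every $D=0,\dots,K-1$,*
$$q<\binom{D+1}{2}\quad\Longrightarrow\quad p\le KD-\binom D2,\tag{2.1}$$
$$p<\binom{D+2}{2}\quad\Longrightarrow\quad q\le KD-\binom{D+1}2.\tag{2.2}$$
*If $p+q\ge1$, the matrix can be chosen with all entries positive. The conditions are also necessary for signed PABMs with arbitrary community sizes.*

Thus the restrictions come from the block structure (1.2) alone, and positivity of the entries adds none. For $K=4$, the attainable signatures are as follows.

| $q$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| values of $p$ | 0–4 | 1–7 | 1–7 | 1–9 | 3–9 | 3–9 | 6–10 |

Note that a second negative eigenvalue does not increase the largest possible $p$, while a third increases it by $K-2$. On a larger scale, the staircases have a simple description.

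**Corollary 1.** *Let $m=\min(p,q)$. Every signature of a PABM with $K$ communities satisfies*
$$p+q\le K\big(\sqrt{2m}+2\big).$$
*Conversely, every pair with $p+q\le K(\sqrt{2m}-2)$ is the signature of such a PABM.*

In the coordinates $x=2p/K^2$ and $y=2q/K^2$, the region (1.3) tends to the unit square. By Corollary 1, the attainable region tends to $\{(x+y)^2\le4\min(x,y)\}$, which has area $2/3$.

### 2.3 Community subspaces and small communities

Let $\mathcal S_k$ be the span of the columns of $P$ that belong to community $k$. These subspaces are *independent* if their dimensions add up to $\operatorname{rank}(P)$. For integers $d_1\ge\dots\ge d_K\ge0$, define
$$a(d)=\sum_{k=1}^K(d_k-k)_+,\qquad b(d)=\sum_{k=1}^K(d_k-k+1)_+ .$$
In the Young diagram with rows $d_1,\dots,d_K$, the number $a(d)$ counts the cells strictly above the diagonal, and $b(d)$ counts those on or above it.

**Theorem 2.** *Let $d_1\ge\dots\ge d_K\ge0$, let $n_k\ge d_k$, and let $p+q=\sum_k d_k$. There is a PABM with signature $(p,q)$ and independent subspaces of dimensions $\dim\mathcal S_k=d_k$ if and only if*
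$$\sum_{k=1}^s d_k\le\sum_{l=1}^K\min(d_l,s),\qquad s=1,\dots,K,\tag{2.3}$$
*and*
$$q\ge a(d),\qquad p\ge b(d).\tag{2.4}$$
*The same statement holds for signed PABMs.*

Condition (2.3) is the Gale–Ryser condition [5, 17]. Assumption A1\* of [15] is the case $d_k\equiv K$, in which (2.4) leaves only the signature found in [12]. If $d_k\equiv D<K$, then $\binom{D+1}2$ eigenvalues must be positive and $\binom D2$ must be negative. The remaining $D(K-D)$ can be divided between the two signs in any way.

Theorem 2 also settles the problem for communities with fewer than $K$ nodes, which are unavoidable when $K>\sqrt n$. Order the communities so that $n_1\ge\dots\ge n_K$. List the cells of the Young diagram with these rows column by column, each column from the top. For $r\le n$, let $d_k(r)$ be the number of cells of row $k$ among the first $r$ cells.

**Theorem 3.** *For arbitrary community sizes, $(p,q)$ is the signature of a PABM if and only if $r=p+q\le n$ and $d=d(r)$ satisfies (2.3) and (2.4). The same holds for signed PABMs. If $r\ge1$, the matrix can be chosen with all entries positive.*

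### 2.4 Inequalities between eigenvalues

The signature counts arbitrarily small eigenvalues, which cannot be observed. The next theorem shows that small eigenvalues of one sign cannot support large ones of the other sign.

**Theorem 4.** *Every signed PABM with $K$ communities satisfies*
$$\lambda_{KD-\binom D2+1}\le K^2\,\mu_{\binom{D+1}2},\qquad D=1,\dots,K-1,\tag{2.5}$$
$$\mu_{KD-\binom{D+1}2+1}\le K^2\,\lambda_{\binom{D+2}2},\qquad D=0,\dots,K-1.\tag{2.6}$$
*The list is complete up to the value of the constant. Namely, let $j\le\binom K2$, and suppose that $\lambda_i\le C\mu_j$ holds with some finite $C$ for all PABMs with $K$ communities. Then $\lambda_i\le K^2\mu_j$ follows from (2.5) and the ordering of the eigenvalues. The same is true of (2.6) and the inequalities $\mu_i\le C\lambda_j$ with $j\le\binom{K+1}2$.*

For two communities, the spectrum itself can be described.

**Proposition 1.** *Every PABM with $K$ communities satisfies $\sum_{i>K}\lambda_i\le\sum_j\mu_j$. For $K=2$ and $n_1,n_2\ge2$, numbers $\lambda_1\ge\lambda_2\ge\lambda_3\ge0\ge-\mu_1$, completed by zeros, form the spectrum of a PABM if and only if $\lambda_3\le\mu_1\le\lambda_1$.*

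**Remark 1 (What is not determined).** We do not describe all spectra for $K\ge3$, and we do not claim that the factor $K^2$ is optimal. It cannot be replaced by anything smaller than $K-1$. To see this, take two nodes in each community. Let the first nodes form a clique with unit weights and zero diagonal, and let the second nodes be isolated with diagonal weight $K$. Then $\lambda_{K+1}=K-1$ and $\mu_1=1$.

## 3 A lower confidence bound for the number of communities

For $p\ge1$, let $K(p,q)$ be the smallest $K$ for which $(p,q)$ satisfies the conditions of Theorem 1. This is the exact number of communities needed to produce the signature $(p,q)$.

As an example, let $p=20$ and $q\le3$. The rank only shows that $K\ge5$, and (1.3) only shows that $K\ge6$. Theorem 1 gives
$$K(20,0)=20,\qquad K(20,1)=K(20,2)=11,\qquad K(20,3)=8 .$$

Suppose now that only $A$ is observed and that $\|A-P\|_{op}\le\eta$. If $\max_{i,j}P_{i,j}\le\tau$ and $n\tau\ge\ln n$, this holds with probability at least $1-n^{-1}$ for $\eta=C\sqrt{n\tau}$, where $C$ is an absolute constant [13, Theorem 5.2]. A missing diagonal contributes at most $\tau$ to the norm.

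Let $\hat p(t)$ and $\hat q(t)$ count the eigenvalues of $A$ above $t$ and below $-t$, and put $t_k=(2k^2+1)\eta$. Call an integer $k\ge1$ *accepted* if the following three conditions hold:

- $\hat p(\eta)+\hat q(\eta)\le k^2$;
- the pair $(\hat p(t_k),\hat q(\eta))$ satisfies (2.1) with $K=k$;
- the pair $(\hat p(\eta),\hat q(t_k))$ satisfies (2.2) with $K=k$.

Let $\hat K$ be the smallest accepted integer.

**Corollary 2.** *Let $\|A-P\|_{op}\le\eta$.*

*(a) If $P$ is a PABM with $K$ communities, then $\hat K\le K$.*

*(b) Let $P\ne0$ be any symmetric nonnegative matrix with signature $(p,q)$, and put $k_0=K(p,q)$. If its nonzero eigenvalues exceed $(2k_0^2+2)\eta$ in absolute value, then $\hat K=k_0$.*

Part (a) needs no assumption on community sizes, eigenvalue gaps or identifiability. Under the condition of part (b), $\hat K$ equals the largest lower bound that the signature can justify.

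## 4 Proofs

### 4.1 Proof of Theorem 2

**Overview.** Necessity follows from two subspaces on which the quadratic form of $P$ is zero or nonnegative. For sufficiency, we build two signed PABMs that are close to $Y+I$ and $Y-I$, respectively, where $Y$ is a polynomial kernel. Exactly $a(d)$ moment conditions make the first kernel nonnegative, and $b(d)$ conditions make the second one vanish. We then make the popularities positive and pass from one matrix to the other one node at a time.

**Reduction.** Put $r=\sum_kd_k$. The case $r=0$ is trivial, so let $r\ge1$. If the subspaces are independent, choose a basis of each $\mathcal S_k$ among the columns of community $k$. Together these columns form a basis of the column space. By Lemma 1, the corresponding principal submatrix is nonsingular and has the same signature.

Conversely, a nonsingular PABM with community sizes $d_k$ has independent subspaces of dimensions $d_k$. It can be enlarged by repeating rows of $V$ within communities, or by adding zero rows when $d_k=0$. This changes neither the signature nor the dimensions. Hence it suffices to consider nonsingular matrices with $n_k=d_k$.

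**Necessity.** The rows of the first $s$ communities are linearly independent. By (1.2), their restriction to the columns of community $l$ has rank at most $\min(d_l,s)$. Summing over $l$ gives (2.3).

Write $y=(y_1,\dots,y_K)$ with $y_k\in\mathbb R^{d_k}$. Then
$$y^TPy=\sum_{k,l=1}^K\langle y_k,\Lambda^{(k,l)}\rangle\,\langle y_l,\Lambda^{(l,k)}\rangle .$$
The conditions $y_k\perp\Lambda^{(k,l)}$ for all $l\le k$ define a subspace of dimension at least $a(d)$ on which this form vanishes. This subspace meets the positive eigenspace only at zero, so $a(d)+p\le r$.

The conditions $y_k\perp\Lambda^{(k,l)}$ for all $l<k$ define a subspace of dimension at least $b(d)$. On it, the form equals $\sum_k\langle y_k,\Lambda^{(k,k)}\rangle^2\ge0$, so $b(d)+q\le r$. Since $p+q=r$, we obtain (2.4).

**Sufficiency.** Assume (2.3) and (2.4). For $V\in\mathbb R^{r\times K}$, let $P(V)$ be the matrix (1.1) with community sizes $d_k$.

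*Step 1. The polynomial $\det P(V)$ is not identically zero.* By Lemma 2, there is a symmetric matrix $G\in\{0,1\}^{K\times K}$ with row sums $d_k$. Label the nodes of community $k$ by the pairs $(k,l)$ with $G_{k,l}=1$. Let the row of $V$ for node $(k,l)$ be the $l$-th coordinate vector. Then $P(V)$ is the permutation matrix of the map $(k,l)\mapsto(l,k)$, so it is nonsingular.

*Step 2. Construction of two signed PABMs.* Now label the nodes of community $k$ by $(k,i)$, $0\le i<d_k$. Fix $\sigma\in\{-1,1\}$, put $x_k=2rk$, and define
$$u_0(t)=1,\qquad u_i(t)=t^i-\frac\sigma2(-t)^{-i},\quad i\ge1 .$$
Let
$$V_{(k,i),l}=u_i(x_l-x_k)\quad(l\ne k),\qquad V_{(k,0),k}=\sqrt{1+\sigma},\qquad V_{(k,i),k}=0\quad(i\ge1).$$
The diagonal blocks of $P=P(V)$ are $\operatorname{diag}(1+\sigma,0,\dots,0)$. For $k\ne l$, the entry of $P$ in position $((k,i),(l,j))$ is $u_i(t)u_j(-t)$ with $t=x_l-x_k$. For $i,j\ge1$,
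$$u_i(t)u_j(-t)=(-1)^jt^{i+j}-\frac\sigma2\,t^{i-j}-\frac\sigma2(-1)^{i+j}t^{j-i}+\frac{(-1)^i}4\,t^{-i-j}.\tag{4.1}$$

For $i,j\ge0$, let $w_{ij}(t)$ be the sum of the terms of $u_i(t)u_j(-t)$ with nonnegative powers of $t$. The following facts come from (4.1), and directly from the definitions when $i=0$ or $j=0$:

1. The polynomial $w_{ij}$ has degree $i+j$ and leading coefficient $(-1)^j$.
2. One has $w_{00}(0)=1$, $w_{ii}(0)=-\sigma$ for $i\ge1$, and $w_{ij}(0)=0$ for $i\ne j$.
3. For $|t|\ge1$, one has $|u_i(t)u_j(-t)-w_{ij}(t)|\le1/|t|$.

Define $Y_{(k,i),(l,j)}=w_{ij}(x_l-x_k)$ for all $k$ and $l$, including $k=l$. The matrix $Y$ is symmetric because $w_{ij}(t)=w_{ji}(-t)$. By fact 2, its diagonal blocks are $\operatorname{diag}(1,-\sigma,\dots,-\sigma)$. Hence the diagonal blocks of $P-Y$ equal $\sigma I$. By fact 3, all other entries of $P-Y$ are at most $1/(2r)$ in absolute value. Therefore
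$$P=Y+\sigma I+E,\qquad\|E\|_{op}\le1/2 .\tag{4.2}$$

*Step 3. Subspaces on which $P$ is definite.* For $y\in\mathbb R^r$, define the moments
$$m_{i,\alpha}=\sum_{k:\,d_k>i}y_{(k,i)}\,x_k^\alpha .$$
Let $\gamma^{ij}_{\alpha\beta}$ be the coefficient of $x^\alpha z^\beta$ in $w_{ij}(z-x)$. By fact 1,
$$y^TYy=\sum_{i,j}\ \sum_{\alpha+\beta\le i+j}\gamma^{ij}_{\alpha\beta}\,m_{i,\alpha}m_{j,\beta},\qquad \gamma^{ij}_{ij}=(-1)^{i+j}\binom{i+j}{i}.\tag{4.3}$$
Consider the subspaces
$$H_+=\{y:\ m_{i,\alpha}=0\text{ whenever }\alpha<i\},\qquad H_-=\{y:\ m_{i,\alpha}=0\text{ whenever }\alpha\le i\}.$$
On $H_+$, a nonzero term of (4.3) must have $\alpha\ge i$ and $\beta\ge j$, and hence $\alpha=i$ and $\beta=j$. Thus, for $y\in H_+$,
$$y^TYy=\sum_{i,j}(-1)^{i+j}\binom{i+j}i m_{i,i}m_{j,j}=\int_0^\infty\Big(\sum_i m_{i,i}\frac{(-s)^i}{i!}\Big)^2e^{-s}\,ds\ \ge0 .$$
On $H_-$ this expression is zero. By (4.2), $P$ is positive definite on $H_+$ when $\sigma=1$, and negative definite on $H_-$ when $\sigma=-1$.

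For a fixed $i$, the moments $m_{i,\alpha}$ involve only the coordinates $y_{(k,i)}$ with $k\le N_i$, where $N_i=|\{k:d_k>i\}|$. Consequently,
$$\operatorname{codim}H_+\le\sum_i\min(i,N_i)=|\{(k,i):k\le i<d_k\}|=a(d),$$
$$\operatorname{codim}H_-\le\sum_i\min(i+1,N_i)=|\{(k,i):k-1\le i<d_k\}|=b(d).$$
We have found one matrix $V$ with $p(P(V))\ge r-a(d)$ and another with $q(P(V))\ge r-b(d)$.

*Step 4. Positivity.* Both properties survive small perturbations of $V$. The rows $(k,0)$ are nonnegative, so we may assume that they are positive. Add a large multiple of row $(k,0)$ to each row $(k,i)$ with $i\ge1$. This makes $V$ positive. It replaces $P$ by $R^TPR$ with an invertible $R$, so the signature is unchanged. Hence the sets
$$\mathcal U_+=\{V>0:\ p(P(V))\ge r-a(d)\},\qquad \mathcal U_-=\{V>0:\ q(P(V))\ge r-b(d)\}$$
are open and nonempty.

*Step 5. Intermediate signatures.* For $(V^+,V^-)\in\mathcal U_+\times\mathcal U_-$ and $h=0,\dots,r$, let $V^{(h)}$ take its first $h$ rows from $V^-$ and its other rows from $V^+$. By Step 1, each $\det P(V^{(h)})$ is a nonzero polynomial in $(V^+,V^-)$. We can therefore choose the pair so that all these matrices are nonsingular.

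Put $p_h=p(P(V^{(h)}))$. By (2.4),
$$p_0\ge r-a(d)\ge p\ge b(d)\ge p_r .$$
Two consecutive matrices differ in only one row and the corresponding column, so they share a principal submatrix $M$ of order $r-1$. By Cauchy interlacing, both $p_h$ and $p_{h+1}$ belong to $\{p(M),p(M)+1\}$. Hence $p_h=p$ for some $h$. The matrix $P(V^{(h)})$ is a nonsingular PABM with positive popularities and signature $(p,q)$. ∎

### 4.2 Proof of Theorem 3

Let a signed PABM have signature $(p,q)$, and put $d=d(r)$. By Lemma 1, it has a nonsingular principal submatrix of order $r$ with the same signature. Let $e_1\ge\dots\ge e_K$ be the ordered community sizes of this submatrix. By Theorem 2, $e$ satisfies (2.3) and (2.4).

Since $d$ is obtained by filling the columns of the diagram in order, for every integer $t\ge0$,
$$\sum_l\min(e_l,t)\le\min\Big\{r,\ \sum_l\min(n_l,t)\Big\}=\sum_l\min(d_l,t).\tag{4.4}$$
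Every nonincreasing sequence $e$ of nonnegative integers with sum $r$ satisfies
$$\sum_{k\le s}e_k=\min_{t\ge0}\Big\{st+\sum_l(e_l-t)_+\Big\}=\min_{t\ge0}\Big\{st+r-\sum_l\min(e_l,t)\Big\},$$
where the minimum over integers $t$ is attained at $t=e_s$. Thus (4.4) yields $\sum_{k\le s}d_k\le\sum_{k\le s}e_k$ for all $s$. Together with (4.4), this transfers (2.3) from $e$ to $d$. It also transfers (2.4), because
$$a(d)=\max_{0\le s\le K}\Big\{\sum_{k\le s}d_k-\binom{s+1}2\Big\},\qquad b(d)=\max_{0\le s\le K}\Big\{\sum_{k\le s}d_k-\binom s2\Big\}.$$

Conversely, let $r\ge1$ and let $d$ satisfy (2.3) and (2.4). Take the nonsingular matrix with positive popularities from Section 4.1. For each $k$ with $d_k=0$, replace column $k$ of $V$ by column 1. This does not change the matrix. Fill each such community with copies of a row of $V$ from community 1, and fill the other communities by repeating their own rows. Every new row and column of $P$ repeats an old one, so the entries stay positive and the signature is preserved. For $r=0$, take $P=0$. ∎

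### 4.3 Proofs of Theorem 1 and Corollary 1

Adding zero rows to $V$ does not change the signature. Hence we may assume $n_k\ge K$ throughout and apply Theorem 3.

If $r>K^2$, then $d_1(r)>K$ and (2.3) fails for $s=1$. If $r\le K^2$, the numbers $d_k(r)$ are at most $K$ and differ by at most one. The right side of (2.3) is then either $Ks$ or $r$, so (2.3) holds.

For $r\le K^2$, write $a_r=a(d(r))$ and $b_r=b(d(r))$. Each of the sequences $a_r$, $r-a_r$, $b_r$ and $r-b_r$ counts cells of a fixed kind among the first $r$ cells, so each is nondecreasing. For $0\le D\le K-1$ and $KD\le r\le K(D+1)$,
$$a_r\le\binom{D+1}2,\qquad r-a_r\ge KD-\binom D2,\tag{4.5}$$
and both are equalities at $r_0=KD+D$.

If $q<a_r$, then $p>r-a_r$, and (4.5) shows that (2.1) fails. Conversely, suppose that (2.1) fails for some $D$. Then $q<a_{r_0}$ and $p>r_0-a_{r_0}$. If $r\ge r_0$, the first inequality gives $q<a_r$. If $r\le r_0$, the second gives $p>r-a_r$, which again means $q<a_r$. Thus the conditions (2.1) are equivalent to $q\ge a_r$.

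In the same range of $r$,
$$b_r\le\binom{D+2}2,\qquad r-b_r\ge KD-\binom{D+1}2,$$
with equalities at $r=KD+D+1$. The same argument shows that the conditions (2.2) are equivalent to $p\ge b_r$. This proves Theorem 1.

For Corollary 1, let $r\le K^2$ and $D=\lfloor r/K\rfloor$. Then
$$\tfrac12\,(r/K-2)_+^2\le\binom D2\le a_r\le b_r\le\binom{D+2}2\le\tfrac12\,(r/K+2)^2 .$$
An attainable pair has $m\ge a_r$, which gives the first claim. If $r/K\le\sqrt{2m}-2$, then $r/K\le\sqrt r$, so $r\le K^2$. The display then gives $m\ge b_r$, so (2.4) holds. ∎

### 4.4 Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Put $i=KD-\binom D2+1$ and $j=\binom{D+1}2$, and suppose that $\lambda_i>K^2\mu_j$. Let $h<j$ be the number of eigenvalues strictly below $-\mu_j$. Let the columns of $U$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_i$, followed by those for these $h$ eigenvalues. Let $\Gamma$ be the diagonal matrix of the corresponding eigenvalues. All other eigenvalues are at least $-\mu_j$, so
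$$P\succeq U\Gamma U^T-\mu_jI .$$
Take $R$ from Lemma 3. The vectors $y\in\mathbb R^{i+h}$ for which the last $h$ coordinates of $U^TRy$ vanish form a subspace of dimension $i$. For each nonzero $y$ in it,
$$y^TR^TPRy\ge\lambda_i\|U^TRy\|^2-\mu_j\|y\|^2\ge(\lambda_i/K^2-\mu_j)\|y\|^2>0 .$$
So the signed PABM $R^TPR$, of order $i+h$, has at least $i$ positive and at most $h<j$ negative eigenvalues. This contradicts (2.1) and proves (2.5). Exchanging the roles of the two signs and using (2.2) proves (2.6).

For completeness of the list, let $1\le j\le\binom K2$ and choose $D$ with $\binom D2<j\le\binom{D+1}2$. By Theorem 2 with $d_k\equiv D$, the signature $\big(KD-\binom D2,\binom D2\big)$ is attainable. The corresponding matrix has $\mu_j=0$. Hence a universal inequality $\lambda_i\le C\mu_j$ forces $i>KD-\binom D2$, and then (2.5) gives $\lambda_i\le K^2\mu_j$. For the other family, choose $D$ with $\binom{D+1}2<j\le\binom{D+2}2$ and use the signature $\big(\binom{D+1}2,KD-\binom{D+1}2\big)$. ∎

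*Proof of Proposition 1.* Let $z_k$ be a unit vector supported on community $k$ and proportional there to $\Lambda^{(k,k)}$. If $\Lambda^{(k,k)}=0$, take any unit vector with this support. By (1.2) and Ky Fan's inequality,
$$\sum_i\lambda_i-\sum_j\mu_j=\operatorname{Tr}P=\sum_kz_k^TPz_k\le\lambda_1+\dots+\lambda_K .$$
This proves the first claim. For $K=2$ it gives $\lambda_3\le\mu_1$, while $\mu_1\le\lambda_1$ follows from the Perron–Frobenius theorem.

Conversely, let $\lambda_3\le\mu_1\le\lambda_1$ and $g=\lambda_1+\lambda_3-\mu_1$. If $g>0$, define $\alpha,\beta\ge0$ by
$$g\alpha^2=(\lambda_1+\lambda_3)(\lambda_1-\mu_1)(\mu_1-\lambda_3),\qquad g\beta^2=\lambda_1\lambda_3\mu_1 .$$
If $g=0$, take $\alpha=\lambda_1$ and $\beta=0$. The matrix
$$\begin{pmatrix}g&\alpha&0\\ \alpha&0&\beta\\0&\beta&0\end{pmatrix},$$
which is of the type studied by Holtz [9], has characteristic polynomial
$$x^3-gx^2-(\alpha^2+\beta^2)x+g\beta^2=(x-\lambda_1)(x-\lambda_3)(x+\mu_1).$$
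Add a fourth, isolated node with diagonal entry $\lambda_2$. The result is a PABM with communities $\{1,3\}$ and $\{2,4\}$. Any further nodes receive zero rows. ∎

### 4.5 Proof of Corollary 2

By Weyl's inequality, the ordered eigenvalues of $A$ and $P$ differ by at most $\eta$.

For (a), this gives $\hat p(\eta)+\hat q(\eta)\le\operatorname{rank}(P)\le K^2$. If $\hat q(\eta)<\binom{D+1}2$, then $\mu_{\binom{D+1}2}\le2\eta$. By (2.5), $\lambda_{KD-\binom D2+1}\le2K^2\eta$, and therefore $\hat p(t_K)\le KD-\binom D2$. The third condition follows from (2.6) in the same way. Hence $K$ is accepted.

For (b), every $k\le k_0$ has $\hat p(\eta)=\hat p(t_k)=p$ and $\hat q(\eta)=\hat q(t_k)=q$. Such a $k$ is accepted exactly when $(p,q)$ satisfies the conditions of Theorem 1 with $K=k$. This first happens at $k=k_0$. ∎

### 4.6 Supplementary statements and their proofs

**Lemma 1.** *If the columns of a symmetric matrix $P$ indexed by a set $J$ form a basis of its column space, then the principal submatrix $P_{J,J}$ is nonsingular and has the same signature as $P$.*

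**Proof.** The assumption means that $\mathbb R^n=\mathbb R^J\oplus\ker P$. Hence $P$ is congruent to $P_{J,J}\oplus0$, and $|J|=\operatorname{rank}(P)$. ∎

The next lemma is classical; see Fulkerson, Hoffman and McAndrew [4].

**Lemma 2.** *If $d_1\ge\dots\ge d_K\ge0$ satisfy (2.3), then there is a symmetric matrix $G\in\{0,1\}^{K\times K}$ with row sums $d_1,\dots,d_K$.*

**Proof.** The Gale–Ryser theorem [5, 17] states that (2.3) is equivalent to the existence of a matrix $F\in\{0,1\}^{K\times K}$ whose row sums and column sums both equal $d$. The symmetric matrix $(F+F^T)/2$ has the required row sums, and its diagonal entries are 0 or 1. Its entries equal to $1/2$ are the edges of a graph in which all degrees are even.

In each nontrivial component of this graph, follow an Euler circuit and add $1/2$ and $-1/2$ to the edges alternately. If the circuit has even length, the row sums do not change. If it has odd length, only the sum at the starting vertex changes. It changes by $+1$ or $-1$ according to the initial sign. Choose this sign so that flipping the diagonal entry of that vertex restores the sum. ∎

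The last lemma is a block version of the maximal volume principle [6].

**Lemma 3.** *Let $U\in\mathbb R^{n\times m}$ have orthonormal columns. There is a matrix $R\in\mathbb R^{n\times m}$ with orthonormal columns, each supported on a single community, such that $R^TU$ is invertible and $\|(R^TU)^{-1}\|_{op}\le K$.*

**Proof.** Maximize $|\det(R^TU)|$ over all $R$ whose columns are unit vectors supported on single communities. The maximum exists by compactness. It is positive because $U$ has $m$ linearly independent rows. Gram–Schmidt orthonormalization within a community does not decrease $|\det(R^TU)|$, so we may assume that the columns of $R$ are orthonormal.

Put $Z=U(R^TU)^{-1}$. Partition its rows by communities, and partition its columns by the communities that support the columns of $R$. Let $w$ be a unit vector supported on community $k$, and let $z^T=w^TZ$. Then $w^TU=z^TR^TU$.

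Fix $l$, and let $z_l$ be the corresponding part of $z$. An orthogonal transformation of the columns of $R$ in community $l$ preserves both $|\det(R^TU)|$ and $\|z_l\|$. We may therefore assume that $z_l$ has at most one nonzero coordinate. Replacing the corresponding column of $R$ by $w$ multiplies $|\det(R^TU)|$ by $\|z_l\|$. By maximality, $\|z_l\|\le1$.

Thus each of the at most $K^2$ blocks of $Z$ has spectral norm at most one, and $\|(R^TU)^{-1}\|_{op}=\|Z\|_{op}\le K$. ∎
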